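\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal rate of volatility estimation from high frequency data modeled by mixed fractional Brownian motion with unknown components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate volatility from $N$ high frequency observations of a Brownian motion mixed with an unknown, possibly infinite, family of fractional Brownian motions. If their Hurst parameters lie in $[H,1]$, $\frac12<H\le\frac34$, the minimax rate is $N^{-\sqrt{(2H-1)(2-2H)}}$ up to logarithms. For a general compact set of Hurst parameters the optimal exponent is given by a hitting problem for planar Brownian motion. One explicit estimator attains all these exponents without knowing the set. We also find the optimal exponent for estimating an isolated Hurst parameter.
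\end{abstract}

\noindent\textbf{\textit{keywords}}: mixed fractional Brownian motion; volatility estimator; high frequency data; minimax rate; adaptive estimation; Christoffel function; harmonic measure

\section{Introduction}

A mixed fractional Brownian motion (MFBM) is a superposition of a Brownian motion and independent fractional Brownian motions (FBM). As a model for log prices it allows dependent returns and still has a Brownian volatility. Lahiri (2016) considered a price driven by $\sigma(B+B^H)$ and observed at the times $j/N$, and estimated $\sigma^2$ by the realized variance divided by a factor depending on $H$. To use that estimator one must know that there is exactly one fractional component, and also its Hurst parameter and relative weight. In this article we ask how well volatility can be estimated when none of this is known.

Much is known for a fixed number of components. Cheridito (2001) proved that $B+B^H$ is equivalent to $B$ for $H>\frac34$. Van Zanten (2007) proved that a sum of two FBMs is equivalent to the rougher one when the Hurst parameters differ by more than $\frac14$. For one fractional component with unknown $H$, estimators were given by Dozzi, Mishura and Shevchenko (2015) and, under stochastic volatility, by Chong, Delerue and Li (2021). Chong, Delerue and Mies (2022) allowed correlation and obtained minimax rates. For local asymptotic normality see Cai and Shang (2026). Mies and Podolskij (2022) estimated a given finite number of components. Al-Harby and Mliki (2026) showed, for a fixed sampling step, that the information matrix degenerates when Hurst parameters cluster. Infinite mixtures were studied as processes by Maleki Almani and Sottinen (2023). We know of no optimal rate for an unrestricted number of components.

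Our observations are the following.
\begin{itemize}
\item The finite dimensional rates do not persist. With a fixed finite set of Hurst parameters above $\frac12$ the optimal exponent is $\frac12$. If they can be anywhere in $[H,1]$, it is $\sqrt{(2H-1)(2-2H)}$. This curve reaches $\frac12$ exactly at Cheridito's value $H=\frac34$.
\item There is a formula for the exponent for every compact set of Hurst parameters in $(\frac14,1]\setminus\{\frac12\}$. The finite dimensional exponent survives if and only if the relevant part of the set has zero logarithmic capacity.
\item The set need not be known. A single estimator, given in closed form, has the optimal exponent for every set. It allows stochastic volatility with leverage, and it is strongly consistent even when the Hurst parameters accumulate at $\frac12$ from both sides.
\item The same formula governs the estimation of an isolated Hurst parameter.
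\end{itemize}

Several of the tools come from elsewhere. Realized variances at many scales were combined by Zhang (2006). The description of the largest atom compatible with given moments by a Christoffel function is classical (Akhiezer, 1965), and the resulting formula is that of Capon (1969) in signal processing. One sided bounds of this kind are in the spirit of Donoho (1988). Our lower bound uses the duality of Donoho and Liu (1991), which Polyanskiy and Wu (2019) combined with complex analysis for other mixture problems. Fractional power laws for deterministic extrapolation were found by Demanet and Townsend (2016) and, for completely monotone functions, by Brown and Grabovsky (2024).

Section 2 recalls the process and Section 3 gives the model and the estimator. The results are in Section 4 and concluding remarks in Section 5. All proofs are in the Appendix.

\section{Recapitulation of MFBM with a general mixing measure}

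Let $\mu$ be a finite positive measure with compact support in $(0,1]$ and $\mu(\{\frac12\})=0$. Let $Y$ be the centered continuous Gaussian process with $Y_0=0$ and
\[
\EE(Y_t-Y_s)^2=\int|t-s|^{2H}\mu(dH).
\]
If $\mu=\sum_k c_k^2\delta_{H_k}$, then $Y=\sum_kc_kB^{H_k}$ with independent FBMs. The value $H=1$ corresponds to a random straight line. Two increments of $Y$ of length $t$ that are $k$ steps apart have covariance $\int t^{2H}\rho_H(k)\mu(dH)$, where
\[
\rho_z(k)=\tfrac12\big(|k+1|^{2z}+|k-1|^{2z}-2|k|^{2z}\big),\qquad 0^{2z}:=0 .
\]
We shall use this formula for complex $z$ too. By Taylor's formula,
\begin{equation}\label{rho}
|\rho_H(k)|\le 9(1+|k|)^{2H-2},\qquad 0<H\le1 .
\end{equation}
For $0<H<1$ the numbers $\rho_H(k)$ are the Fourier coefficients of
\begin{equation}\label{spec}
2\sin(\pi H)\Gamma(2H+1)(1-\cos\lambda)\sum_{l\in\mathbb Z}|\lambda+2\pi l|^{-2H-1},\qquad|\lambda|\le\pi ;
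\end{equation}
see Beran (1994), Proposition 2.1.

\section{A model driven by MFBM and the volatility estimator}

Let $B$ be a Brownian motion for a filtration $(\mathcal F_t)$, and let the whole path of $Y$ be $\mathcal F_0$-measurable. The log price is
\begin{equation}\label{model}
X_t=\int_0^tb_s\,ds+\int_0^t\sigma_s\,dB_s+Y_t,\qquad 0\le t\le 1,
\end{equation}
with $b$ and $\sigma$ progressively measurable. We observe $X_{j/N}$, $j=0,\dots,N$, and want to estimate
\[
v=\int_0^1\sigma_s^2\,ds .
\]
Fix $A\ge3$. For a nonempty compact set $K\subset(0,1]$ let $\mathcal M(K)$ be the class of models (\ref{model}) with
\[
\supp\mu\subset K,\qquad \mu(K)\le A,\qquad A^{-1}\le\sigma_s^2\le A,\qquad \int_0^1b_s^2\,ds\le A .
\]
We call a model \emph{Gaussian} if $b=0$ and $\sigma$ is a deterministic constant. Put
\[
m=v\delta_{1/2}+\mu,\qquad \gamma(t)=\int t^{2H}m(dH),\qquad L=\lceil\log N\rceil .
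\]

For an integer $1\le h\le N$, let $J=\lfloor N/h\rfloor$ and
\[
V(h)=\frac1J\sum_{j=1}^J\big(X_{jh/N}-X_{(j-1)h/N}\big)^2 .
\]
This estimates $\gamma(h/N)$. For real $t\in[4L/N,\frac12]$, let $\hat\gamma(t)$ be the value at $Nt$ of the Lagrange polynomial that interpolates $V$ at the $2L$ integers $\lfloor Nt\rfloor+1-L,\dots,\lfloor Nt\rfloor+L$.

Let $\eps$ be the largest integer power of $2$ not exceeding $L^{-1/2}$. Put $t_j=L^{-5}e^{-j\eps}$, and let $n$ be the largest integer with $t_{2n}\ge4L/N$. For large $N$,
\begin{equation}\label{n}
e^{2n\eps}\asymp N/L^6,\qquad 1\le n\le L^{3/2}.
\end{equation}
Put $\hat a_j=\hat\gamma(t_j)/t_j$ and form the Hankel matrix with enlarged diagonal
\[
\hat\Gamma_{jk}=\hat a_{j+k}\big(1+L^4\sqrt{t_{2j}}\,1_{j=k}\big),\qquad 0\le j,k\le n .
\]
With $\mathbf 1=(1,\dots,1)^{T}$, the proposed estimator is
\begin{equation}\label{est}
\hat\sigma^2=\frac1{\mathbf 1^{T}\hat\Gamma^{-1}\mathbf 1}.
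\end{equation}
We set $\hat\sigma^2=0$ if $\hat\Gamma$ is undefined or not positive definite. Neither $K$ nor $A$ enters the definition.

\subsection{The estimator proposed by Lahiri (2016)}

For $H\neq\frac12$, the model of Lahiri (2016) is (\ref{model}) with constant $\sigma$, $\mu=\sigma^2\delta_H$ and $b_s=\text{const}-H\sigma^2s^{2H-1}$. This drift is square integrable for $H>\frac14$. The estimator of that paper is $V(1)/(N^{-1}+N^{-2H})$. One overlooked component with parameter $H'<\min(H,\frac12)$ makes it diverge. If $H,H'>\frac12$, the overlooked component produces a bias of order $N^{1-2H'}$, as it does for the ordinary realized variance.

\section{Almost sure convergence, rate of convergence and optimality}

\subsection{Main Results}

We first define the exponent. Let $K\subset(0,1]$ be compact and $H_0\in(0,1)\setminus K$. For volatility estimation $H_0=\frac12$. Put
\[
H_*=\min\big(K\cup\{H_0,\tfrac12\}\big),\qquad \kappa=H_*+\tfrac14,\qquad F=K\cup\{z\in\mathbb C:\re z\ge\kappa\},
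\]
and assume $H_0<\kappa$. Let $Z$ be a planar Brownian motion started at $H_0$, and let $\tau$ be its hitting time of $F$. Define
\begin{equation}\label{r}
r(H_0,K)=2\big(\EE\re Z_\tau-H_0\big).
\end{equation}

\begin{prop}\label{prop}
(i) We have $0<r(H_0,K)\le2(\kappa-H_0)$. Equality holds if and only if $K\cap(0,\kappa)$ has zero logarithmic capacity.

(ii) If $H_0<H\le\kappa$ and $K\cap(0,\kappa]$ is the union of $[H,\kappa]$ and a finite set, then
\[
r(H_0,K)=2\sqrt{(\kappa-H_0)^2-(\kappa-H)^2}.
\]
\end{prop}
\begin{proof} See Appendix: The exponent. \end{proof}

\begin{thm}\label{as}
Let $\min K>\frac14$, where $K$ may contain $\frac12$. In every model of $\mathcal M(K)$, $\hat\sigma^2\to v$ almost surely.
\end{thm}
\begin{proof} See Appendix: Strong consistency. \end{proof}

The number $\frac14$ cannot be lowered. By van Zanten (2007), the laws of $\sigma B+B^H$ on $[0,1]$ are equivalent for all $\sigma$ when $H<\frac14$.

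\begin{thm}\label{upper}
Let $K\subset(\frac14,1]\setminus\{\frac12\}$ be compact and $r=r(\frac12,K)$. For every $\eta>0$ and all large $N$,
\[
\inf_{\mathcal M(K)}\PP\big(v\le\hat\sigma^2\le v+N^{-r+\eta}\big)\ge1-N^{-2}.
\]
For $K=[H,1]$ the factor $N^\eta$ can be replaced by $(\log N)^9$.
\end{thm}
\begin{proof} See Appendix: Rate of convergence. \end{proof}

\begin{thm}\label{lower}
Let $K$ and $r$ be as in Theorem \ref{upper}.

(i) There are $c,C>0$ such that for all large $N$ and every estimator $\tilde\sigma^2$,
\[
\sup\PP\big(|\tilde\sigma^2-\sigma^2|\ge cN^{-r}/\log N\big)\ge\tfrac13 .
\]
The supremum is over the Gaussian models in $\mathcal M(K)$ with at most $C\log N$ fractional components.

(ii) Fix any $\sigma_0>0$, any finite measure $\mu_0$ with support $K$, and $\eta\in(0,1)$. The same inequality holds with threshold $N^{-r-\eta}$ when the supremum is over the Gaussian models with $\supp\mu=K$ and $|\sigma^2-\sigma_0^2|+\|\mu-\mu_0\|_{TV}\le\eta$.
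\end{thm}
\begin{proof} See Appendix: Lower bound. \end{proof}

So (\ref{est}) has the minimax exponent for every $K$, and the locally minimax exponent around every mixing measure with support $K$. Proposition \ref{prop}(ii) gives the following case.

\begin{cor}
Suppose that the Hurst parameters of the fractional components are only known to be at least $H$, where $\frac12<H\le\frac34$. Up to powers of $\log N$, the minimax rate for the volatility is
\[
N^{-\sqrt{(2H-1)(2-2H)}},
\]
and $\hat\sigma^2$ attains it without using $H$.
\end{cor}

We turn to an unknown Hurst parameter. Let $I\subset(0,1)$ be a compact interval disjoint from $K\cup\{\frac12\}$. For $H\in I$ let $\mathcal M_H(K)$ consist of the models in $\mathcal M(K\cup\{H\})$ with $\mu(\{H\})\ge1/A$.

\begin{thm}\label{hurst}
There is an estimator $\hat H$, depending only on the data and $I$, with the following property. Let $H_0$ be an interior point of $I$ with $H_0<\kappa$, and let $r=r(H_0,K)$. For every $\eta>0$ there is a neighborhood $U$ of $H_0$ such that for all large $N$,
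\[
\sup_{H\in U}\ \sup_{\mathcal M_H(K)}\PP\big(|\hat H-H|>N^{-r+\eta}\big)\le N^{-2}.
\]
Conversely, there is $c>0$ such that for every neighborhood $U\subset I$ of $H_0$, all large $N$ and every estimator $\tilde H$,
\[
\sup_{H\in U}\ \sup_{\mathcal M_H(K)}\PP\big(|\tilde H-H|\ge cN^{-r}/\log^2N\big)\ge\tfrac13 .
\]
\end{thm}
\begin{proof} See Appendix: Hurst parameter. \end{proof}

For example, let $H_0<\frac12$ be the smallest Hurst parameter, separated from all the others by a gap $\Delta\le\frac14$. Its optimal exponent is $\sqrt{2\Delta(1-2\Delta)}$. For finite $K$ the exponent is $\frac12-2(H_0-H_*)$, which agrees with the upper bounds of Mies and Podolskij (2022).

\subsection{Numerical values of the exponent}

The table compares the worst case exponent of the realized variance over $\mathcal M([H,1])$ with the optimal one.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$H$&0.51&0.55&0.60&0.65&0.70&0.75\\ \hline
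realized variance, $2H-1$&0.02&0.10&0.20&0.30&0.40&0.50\\
optimal exponent&0.14&0.30&0.40&0.46&0.49&0.50\\ \hline
\end{tabular}
\end{center}

\section{Conclusion}

We have found the optimal exponents for the volatility and for an isolated Hurst parameter of an MFBM with arbitrarily many components. They depend on the set of Hurst parameters through (\ref{r}), and they are attained without knowing this set. The bounds leave a logarithmic gap for the volatility when $K=[H,1]$, and a factor $N^{o(1)}$ in general. The powers of $L$ in (\ref{est}) were chosen to keep the proofs short, and they would have to be retuned for realistic sample sizes. In our model only the Brownian component has stochastic volatility.

\section{Appendix}
\subsection*{Notations and Background}

Constants $c,C>0$ may change from line to line. They depend neither on $N$ nor on the model within the class considered, and $N$ is always large. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Hilbert--Schmidt norm and inner product. We use the following established results.

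\textbf{(B1)} For a continuous local martingale $M$ with $M_0=0$ and $p\ge2$, we have $\|M_t\|_p\le C\sqrt p\,\|\langle M\rangle_t^{1/2}\|_p$ (Carlen and Kr\'ee, 1991). For a variable $\xi$ in the second Wiener chaos, $\|\xi\|_p\le(p-1)\|\xi\|_2$.

\textbf{(B2)} (Mergelyan's theorem.) Let $E\subset\mathbb C$ be compact with connected complement. A continuous function on $E$ that is holomorphic in the interior is a uniform limit of polynomials.

\textbf{(B3)} If such a set $E$ has positive capacity, its complement has a Green function $g_E$ with pole at infinity. It is harmonic on $\mathbb C\setminus E$, bounded on bounded sets, and equal to $\log|x|+O(1)$ at infinity. It tends to $0$ at all boundary points outside a set of zero capacity. The Fekete polynomials $p_d$ of $E$, which have degree $d$, satisfy
\[
\frac1d\log\frac{|p_d(x)|}{\max_E|p_d|}\longrightarrow g_E(x)
\]
locally uniformly on $\mathbb C\setminus E$. See Ransford (1995), Sections 4.4 and 5.5. Planar Brownian motion does not hit sets of zero capacity, and every compact set of positive capacity has a regular point.

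\textbf{(B4)} If $d=\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\|\le\frac12$, the total variation distance between $\mathcal N(0,\Sigma_0)$ and $\mathcal N(0,\Sigma_1)$ is at most $d/2$. This follows from Pinsker's inequality and $x-\log(1+x)\le x^2$ for $|x|\le\frac12$. If two laws are at distance at most $\frac13$ and a parameter differs by $s$ between them, then under one of them any given estimator errs by at least $s/2$ with probability at least $\frac13$.

\subsection*{Proof for main results}

The next two lemmas are used in all the upper bounds.

\begin{lem}\label{noise}
For $N\ge N_0(A)$ and every model in any class $\mathcal M(K)$, there is an event $\Omega_N$ of probability at least $1-N^{-2}$ on which
\[
|\hat\gamma(t)-\gamma(t)|\le L^2\sqrt t\,\gamma(t)\qquad\text{for all }t\in[4L/N,\tfrac12].
\]
\end{lem}

\begin{proof}
Let $t=h/N$, so that $1/(2t)\le J\le 1/t$. The deterministic number $\gamma_0=t+\int t^{2H}\mu(dH)$ is within a factor $A$ of $\gamma(t)$. We claim that
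\begin{equation}\label{mom}
\|V(h)-\gamma(t)\|_p\le Cp\sqrt t\,\gamma_0,\qquad p\ge2 .
\end{equation}
Write the $j$th increment as $D_j+M_j+\Delta_jY$ according to (\ref{model}). It\^o's formula and two applications of (B1) give
\[
\Big\|\sum_jM_j^2-\int_0^{Jt}\sigma_s^2ds\Big\|_p\le Cp\sqrt t .
\]
Moreover $|J^{-1}\int_0^{Jt}\sigma_s^2ds-vt|\le Ct^2$.

For $0\le k<J$ we have $t\le t(1+k)\le1$. So (\ref{rho}) gives $t^{2H}|\rho_H(k)|\le9\max(t,t^{2H})/(1+k)$. Hence $|\EE\Delta_jY\Delta_{j+k}Y|\le C\gamma_0/(1+k)$, and $\sum_j(\Delta_jY)^2$ has variance at most $CJ\gamma_0^2$. By (B1),
\[
\Big\|J^{-1}\sum_j(\Delta_jY)^2-\int t^{2H}\mu(dH)\Big\|_p\le Cp\sqrt t\,\gamma_0 .
\]
Since $Y$ is $\mathcal F_0$-measurable, $\sum_jM_j\Delta_jY$ is a stochastic integral with bracket at most $At\sum_j(\Delta_jY)^2$. Its $L^p$ norm is thus at most $Cp\sqrt{\gamma_0}$. Finally, $J^{-1}\sum_jD_j^2\le2At^2$, and by Cauchy--Schwarz
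\[
\Big\|J^{-1}\sum_jD_j(M_j+\Delta_jY)\Big\|_p\le Ct\sqrt{p\gamma_0}.
\]
As $t\le\gamma_0$, these bounds give (\ref{mom}). By Markov's inequality with $p=4L$ and a union bound, with probability at least $1-N^{-2}$,
\begin{equation}\label{int}
|V(h)-\gamma(h/N)|\le CL\sqrt{h/N}\,\gamma(h/N),\qquad 1\le h\le N .
\end{equation}

Now let $t\in[4L/N,\frac12]$ and $x=Nt-\lfloor Nt\rfloor$. Shift the nodes to $k=1-L,\dots,L$ and put $\omega(x)=\prod_k(x-k)$. Then
\[
|\omega(x)|=\prod_{l=1}^L\big(l(l-1)+x(1-x)\big)\le e^{1/4}x(1-x)L!(L-1)!,
\]
while $|\omega'(k)|=(L-k)!(L-1+k)!\ge L!(L-1)!$. So the absolute values of the Lagrange weights sum to at most $C\log L$. The original nodes lie in $[3L,2Nt]$, and $\gamma(2t)\le4\gamma(t)$. The errors (\ref{int}) therefore contribute at most $CL\log L\,\sqrt t\,\gamma(t)$.

Since $|\binom{2H}{k}|\le2$, the function $f(y)=\gamma(y/N)$ satisfies $|f^{(k)}(y)|/k!\le2y^{-k}f(y)$. Its interpolation remainder is thus at most $8(3L)^{-2L}L^{2L}\gamma(t)\le8N^{-2}\gamma(t)$.
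\end{proof}

Put $a_j=\gamma(t_j)/t_j$ and $w(H)=t_0^{2H-1}$, so that $L^{-5}\le w\le L^5$ on $[0,1]$. Let $\mathcal P$ be the space of functions
\[
P(z)=\sum_{j=0}^nc_je^{j\eps(1-2z)},\quad c_j\in\mathbb C,
\qquad\text{and put}\qquad Q(P)=\sum_{j=0}^n|c_j|^2\sqrt{t_{2j}}\,a_{2j}.
\]
For $P,\tilde P\in\mathcal P$ with coefficients $c,\tilde c$,
\begin{equation}\label{hankel}
\sum_{j,k}c_j\overline{\tilde c_k}\,a_{j+k}=\int P\,\overline{\tilde P}\,w\,dm .
\end{equation}
Since $m$ is positive, $a_{j+k}^2\le a_{2j}a_{2k}$. Also $t_{j+k}^2=t_{2j}t_{2k}$. Thus for any numbers $e_j$ with $|e_j|\le4L^2\sqrt{t_j}\,a_j$,
\begin{equation}\label{bil}
\Big|\sum_{j,k}c_j\overline{\tilde c_k}\,e_{j+k}\Big|\le4(n+1)L^2\sqrt{Q(P)Q(\tilde P)}\le\tfrac14L^4\sqrt{Q(P)Q(\tilde P)} .
\end{equation}
If $m$ has no mass below $H_*-\eta$, where $\eta\ge0$, then $\sqrt{t_j}\,a_j\le2AN^{2\eta}t_j^{2\kappa-1}$. Parseval's identity then gives
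\begin{equation}\label{Q}
Q(P)\le2AN^{2\eta}w(\kappa)\sup_{\re z=\kappa}|P(z)|^2 .
\end{equation}

\begin{lem}\label{oracle}
On $\Omega_N$, for every $P\in\mathcal P$ with $P(\frac12)=1$,
\[
0\le\hat\sigma^2-v\le\int|P|^2w\,d\mu+2L^4Q(P).
\]
\end{lem}

\begin{proof}
On $\Omega_N$ we have $|\hat a_j-a_j|\le L^2\sqrt{t_j}\,a_j<a_j/2$. So the added diagonal contributes between $\frac12L^4Q(P)$ and $\frac32L^4Q(P)$ to $c^*\hat\Gamma c$. By (\ref{hankel}) and (\ref{bil}), for all $P\in\mathcal P$,
\[
\tfrac14L^4Q(P)\le c^*\hat\Gamma c-\int|P|^2w\,dm\le2L^4Q(P).
\]
In particular $\hat\Gamma$ is positive definite, and $\hat\sigma^2$ is the minimum of $c^*\hat\Gamma c$ subject to $\sum c_j=P(\frac12)=1$. Under this constraint $\int|P|^2w\,dm=v+\int|P|^2w\,d\mu$.
\end{proof}

We shall also use the following remark. If $\theta\ge\eps$ is an integer power of $2$, then every polynomial in $e^{2\theta(\kappa-z)}$ of degree at most $n\eps/\theta$ belongs to $\mathcal P$.

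\subsection*{Appendix: The exponent}

For $z\notin F$ put $r_F(z)=2(\EE_z\re Z_\tau-\re z)$, where $Z$ starts at $z$. Since $0<\re Z_\tau\le\kappa$, this function is harmonic on the connected open set $\mathbb C\setminus F$. Fatou's lemma for the nonnegative martingale $\kappa-\re Z_{t\wedge\tau}$ gives $r_F\ge0$. Also $r_F(z)>0$ when $\re z<0$. By the minimum principle $r_F>0$ everywhere.

Clearly $r_F(H_0)\le2(\kappa-H_0)$, with equality if and only if $Z$ almost surely misses $K\cap(0,\kappa)$ before reaching the line $\re z=\kappa$. This holds if that set has zero capacity. Otherwise the set contains a compact $K'$ of positive capacity. The probability of hitting $K'$ before the line is harmonic in the starting point and tends to $1$ at a regular point of $K'$. It is therefore positive at $H_0$. This proves (i).

For (ii) we may ignore the finite set, which $Z$ does not hit. Put $\zeta=\kappa-z$ and $\beta=\kappa-H$. The function $\re(\zeta-\sqrt{\zeta^2-\beta^2})$ is bounded and harmonic on $\{\re\zeta>0\}\setminus(0,\beta]$, with boundary values $\re\zeta$. So it equals $\EE_z(\kappa-\re Z_\tau)$, and $r_F(z)=2\re\sqrt{\zeta^2-\beta^2}$. \qed

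\subsection*{Appendix: Strong consistency}

Here $H_*=\min(K\cup\{\frac12\})$ and $\kappa=H_*+\frac14>\frac12$. Put $x(z)=e^{2(\kappa-z)}$ and $x_0=x(\frac12)>1$. Let $E$ be the union of the closed unit disc and the segment $[1,e^{2\kappa}]$. Define $\psi(x)=(x-x_0)^{-2}$ on the disc and $\psi(x)=\min\{(x-x_0)^{-2},(1-x_0)^{-2}\}$ on the segment. This function is continuous and has no zeros on $E$.

By (B2) there is a polynomial $\tilde\psi$ with $|\tilde\psi/\psi-1|\le\frac12$ on $E$. By symmetry we may take its coefficients real. Let $q(x)=1-(x-x_0)^2\tilde\psi(x)$. Then $|q|\le\frac12$ on the disc, and $-\frac12\le q\le1-c(x-x_0)^2$ on the segment. Hence $|q(x(H))|\le e^{-c(H-1/2)^2}$ for $0\le H\le1$.

Take $P(z)=q(x(z))^k$ with $k=\lfloor n\eps/\deg q\rfloor\ge cL$. Then $P\in\mathcal P$, $P(\frac12)=1$, and
\[
|P(H)|^2w(H)\le\exp\big(10|H-\tfrac12|\log L-cL(H-\tfrac12)^2\big).
\]
The right side is bounded uniformly in $H$ and $N$, and tends to $0$ for $H\ne\frac12$. So $\int|P|^2w\,d\mu\to0$. By (\ref{Q}), $L^4Q(P)\le CL^44^{-k}\to0$. Lemmas \ref{noise} and \ref{oracle} and the Borel--Cantelli lemma prove Theorem \ref{as}. \qed

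\subsection*{Appendix: Rate of convergence}

\begin{lem}\label{approx}
Let $r=r(H_0,K)$ and $\eta>0$. There is a real neighborhood $U$ of $H_0$ such that for all large $N$ and all $H\in U$, some $P\in\mathcal P$ satisfies
\[
P(H)=1,\qquad\sup_F|P|^2\le N^{-r+\eta},\qquad c_j=0\ \text{ for }j\eps>n\eps-1 .
\]
\end{lem}

\begin{proof}
Let $\theta$ be an integer power of $2$ and $x(z)=e^{2\theta(\kappa-z)}$. Let $E$ be the union of the closed unit disc and $x(K)$. This compact set has connected complement, contains $x(F)$, and does not contain $x(H_0)$. Its preimage is $F+i\pi\theta^{-1}\mathbb Z$. Let $\tau_\theta$ be the hitting time of this preimage by $Z$.

The function $\log|x|-g_E(x)$ is bounded and harmonic off $E$, and $x(Z)$ is a time changed Brownian motion. By (B3) and optional stopping,
\[
g_E(x(H_0))=\log x(H_0)-\EE\log|x(Z_{\tau_\theta})|=2\theta\big(\EE\re Z_{\tau_\theta}-H_0\big).
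\]
We have $\tau_\theta=\tau$ as soon as $\pi/\theta>\sup_{s\le\tau}|\operatorname{Im}Z_s|$. By bounded convergence, $g_E(x(H_0))/\theta\to r$ as $\theta\to0$. Fix $\theta$, and then a compact neighborhood $U$ disjoint from $F$, so that $g_E(x(H))/\theta\ge r-\eta/2$ on $U$.

Take $d=\lfloor(n\eps-1)/\theta\rfloor$ and $P(z)=p_d(x(z))/p_d(x(H))$. By (\ref{n}), $2d\theta\sim\log N$. By (B3), $\sup_F|P|^2\le N^{-r+\eta/2+o(1)}$ uniformly in $H\in U$.
\end{proof}

Take $H_0=\frac12$. Lemma \ref{oracle} and (\ref{Q}) give $0\le\hat\sigma^2-v\le CL^9\sup_F|P|^2$ on $\Omega_N$. Lemma \ref{approx}, with $\eta/2$ in place of $\eta$, proves the first claim of Theorem \ref{upper}.

Now let $K=[H,1]$, so that $\kappa=\frac34$. We may assume $H\le\frac34$, since $r=\frac12$ for all $H\ge\frac34$. With $\zeta=\frac34-z$, $\beta=\frac34-H$ and the Chebyshev polynomial $T_{2n}$, consider the Dolph--Chebyshev function
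\[
S(\zeta)=T_{2n}\Big(\frac{\cosh\eps\zeta}{\cosh\eps\beta}\Big)=\sum_{j=-n}^ns_je^{2j\eps\zeta}.
\]
We have $|S|\le1$ on the imaginary axis and on $[0,\beta]$. In particular $\sum s_j^2\le1$. Let $S_+$ be the part of the sum with $j\ge0$. As a function of $z$ it belongs to $\mathcal P$. We have $|S_+|\le\sqrt{n+1}$ for $\re\zeta\le0$, and $|S-S_+|\le\sqrt n$ for real $\zeta\ge0$. So $|S_+|^2\le CL^{3/2}$ for $z\in F$. Next, by Proposition \ref{prop}(ii),
\[
\operatorname{arccosh}\frac{\cosh(\eps/4)}{\cosh\eps\beta}=\eps\sqrt{\tfrac1{16}-\beta^2}+O(\eps^3)=\frac{\eps r}2+O(\eps^3).
\]
Since $n\eps^3\le1$, we get $S_+(\frac14)^2\ge ce^{2n\eps r}\ge cN^rL^{-3}$. Use $P=S_+/S_+(\frac14)$ in Lemma \ref{oracle}. As $w\le1$ on $[\frac12,1]$, we obtain $\hat\sigma^2-v\le CL^{17/2}N^{-r}$ on $\Omega_N$. \qed

\subsection*{Appendix: Lower bound}

We keep a general $H_0$, which will be needed for Theorem \ref{hurst}. Let $\Sigma(z)$ be the $N\times N$ matrix with entries $N^{-2z}\rho_z(j-k)$. It is an entire function of $z$. A Gaussian model is determined by $m$, and its increments have covariance $\Sigma_m=\int\Sigma(H)m(dH)$.

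Write $T(g)$ for the $N\times N$ Toeplitz matrix of Fourier coefficients of $g$. Let $\alpha=1-2H_*\in[0,1)$ and $f(\lambda)=|1-e^{i\lambda}|^\alpha$. By (\ref{spec}) there is $c_0>0$ such that $\Sigma_*=c_0N^{-2H_*}T(f)$ satisfies
\begin{equation}\label{dom}
\Sigma(H)\ge N^{2(H_*-H)}\Sigma_*,\qquad H_*\le H\le\tfrac34 .
\end{equation}
Put $\Psi(z)=\Sigma_*^{-1/2}\Sigma(z)\Sigma_*^{-1/2}$.

\begin{lem}\label{HS}
For $\re z\le\kappa$ we have $\|\Psi(z)\|\le CL\,|2-z|^2N^{2(\kappa-\re z)}$.
\end{lem}

\begin{proof}
We first show that for complex valued $g$,
\begin{equation}\label{toep}
\|T(f)^{-1/2}T(g)T(f)^{-1/2}\|^2\le CN\int_{-\pi}^\pi|g/f|^2d\lambda .
\end{equation}
Let $p$ be a polynomial of degree less than $N$ with norm $1$ in $L^2(f\,d\lambda/2\pi)$ on the unit circle. The function $x^N\overline{p(1/\bar x)}(1-x)^{\alpha/2}$ has norm $1$ in the Hardy space of the disc, so its squared modulus is at most $(1-|x|^2)^{-1}$. Putting $x=1/\bar y$ gives $|p(y)|^2|1-y|^\alpha\le CN$ for $|y|=1+1/N$. The left side is subharmonic in $y$, so the bound also holds for $|y|=1$.

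Consequently an orthonormal basis $(\varphi_j)$ of these polynomials satisfies $f\sum_j|\varphi_j|^2\le CN$ on the circle. The matrix in (\ref{toep}) represents multiplication by $g/f$, compressed to their span. By Bessel's inequality its squared norm is at most $\sum_j\int|g/f|^2|\varphi_j|^2f\,d\lambda/2\pi$. This proves (\ref{toep}).

Next choose a smooth $\chi$ supported in $[\frac12,2]$ with $\sum_{k\ge0}\chi(2^{-k}x)=1$ for $x\ge1$. Put
\[
g_k(\lambda)=(\cos\lambda-1)\sum_{h\ne0}\chi(2^{-k}|h|)|h|^{2z}e^{ih\lambda},\qquad g=\sum_{0\le k\le\log_2N+1}g_k .
\]
Then $\Sigma(z)=N^{-2z}T(g)$. Since $|x^{2z}|\le x^{2\kappa}$ for $x\ge1$,
\[
|g_k(\lambda)|\le C\lambda^22^{k(2\kappa+1)}.
\]
The Fourier coefficients of $2g_k$ are the second differences of $\chi(2^{-k}|h|)|h|^{2z}$. At most $C2^k$ of them are nonzero, and each is at most $C|2-z|^22^{k(2\kappa-2)}$ in modulus. Hence
\[
\int_{-\pi}^\pi|g_k|^2d\lambda\le C|2-z|^42^{k(4\kappa-3)} .
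\]
Use the pointwise bound for $|\lambda|\le2^{-k}$ and the integral bound elsewhere. Since $4\kappa-3+2\alpha=0$, we get $\int|g_k/f|^2\le C|2-z|^4$ for every $k$. So $\int|g/f|^2\le CL^2|2-z|^4$, and (\ref{toep}) gives the lemma.
\end{proof}

Let $\mathcal C$ be the set of real matrices
\[
\int_K\Psi\,d\nu+R,\qquad \nu\text{ a signed measure with }|\nu|(K)\le1,\quad\|R\|\le1 .
\]
It is compact, convex and symmetric.

\begin{lem}\label{dual}
Let $r=r(H_0,K)$. For a sufficiently small $c>0$,
\[
cL^{-1}N^{-r}\,\Psi(H_0)\in\mathcal C,\qquad 2\big(\Psi(H_0+cL^{-2}N^{-r})-\Psi(H_0)\big)\in\mathcal C .
\]
\end{lem}

\begin{proof}
Let $W$ be a real matrix and put $G(z)=\sum_{j,k}W_{jk}\Psi_{jk}(z)$. Suppose that $\sup_K|G|+\|W\|\le1$. By the separation theorem it suffices to show that each of the two matrices has inner product at most $1$ with every such $W$.

The function $\Phi(z)=G(z)N^{2(z-\kappa)}(2-z)^{-2}$ is holomorphic for $\re z<2$. By Lemma \ref{HS}, $|\Phi|\le CL$ for $\re z\le\kappa$. On $K$ we have $|\Phi(z)|\le N^{2(z-\kappa)}$. So wherever $Z$ stops,
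\[
|\Phi(Z_\tau)|\le CL\,N^{2(\re Z_\tau-\kappa)}.
\]
As $\log|\Phi|$ is subharmonic and bounded above on $\re z\le\kappa$, we have $\log|\Phi(z)|\le\EE_z\log|\Phi(Z_\tau)|$. Therefore
\[
|G(z)|\le CL\,|2-z|^2N^{r_F(z)},\qquad z\notin F .
\]
At $z=H_0$ this gives the first claim. Since $r_F$ is Lipschitz near $H_0$, we have $|G|\le CLN^r$ on the disc $|z-H_0|\le2/L$. Cauchy's estimate gives $|G'|\le CL^2N^r$ on $|z-H_0|\le1/L$, and the second claim follows.
\end{proof}

We now turn elements of $\mathcal C$ into pairs of models. Let $\xi_0,\xi_1$ be positive measures with
\[
\int\Psi\,d(\xi_1-\xi_0)=\int_K\Psi\,d\nu+R\in\mathcal C,
\]
and let $\nu=\nu_+-\nu_-$ be the Jordan decomposition. For a positive measure $\bar m$ and a number $u>0$, put
\begin{equation}\label{pair}
m_0=\bar m+u(\xi_0+\nu_+),\qquad m_1=\bar m+u(\xi_1+\nu_-).
\end{equation}
Then $\Sigma_{m_1}-\Sigma_{m_0}=u\Sigma_*^{1/2}R\Sigma_*^{1/2}$. By (B4), the laws of the observations in these two Gaussian models are at distance at most $\frac14$ provided that
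\begin{equation}\label{cond}
\Sigma_{m_0}\ge2u\Sigma_* .
\end{equation}

\emph{Proof of Theorem \ref{lower}(i).} By Lemma \ref{dual} we can take $\xi_0=0$ and $\xi_1=s\delta_{1/2}$ with $s=cN^{-r}/L$. Take $u=\frac12$ and $\bar m=\delta_{1/2}+\delta_{\min K}$. Both models are in $\mathcal M(K)$. Since $m_0(\{H_*\})\ge1$, (\ref{cond}) follows from (\ref{dom}). The two values of $\sigma^2$ differ by $s/2$.

It remains to reduce the number of components. By Carath\'eodory's theorem, each of $\nu_\pm$ can be replaced by a positive measure on $K$ with at most $20L+2$ atoms and the same moments of orders $0,\dots,20L$. For $1/N\le t\le1$, the function $H\mapsto t^{2H}$ differs on $[0,1]$ from its Taylor polynomial of degree $20L$ by at most
\[
\frac{(2L)^{20L+1}}{(20L+1)!}\le N^{-20}.
\]
So the entries of $\Sigma_{m_0}$ and $\Sigma_{m_1}$ change by $O(N^{-20})$. Both matrices have eigenvalues at least $1/N$, so by (B4) each law changes by $o(1)$. The new laws are at distance at most $\frac13$, and (B4) gives the claim.

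\emph{Proof of Theorem \ref{lower}(ii).} Keep $\xi_0,\xi_1$, and take $\bar m=\sigma_0^2\delta_{1/2}+\mu_0$ and $u=N^{-\eta/2}$. Since $\bar m([H_*,H_*+\eta/8])>0$, (\ref{dom}) gives $\Sigma_{m_0}\ge cN^{-\eta/4}\Sigma_*$, and (\ref{cond}) holds. For large $N$ both models lie in the prescribed neighborhood. Their values of $\sigma^2$ differ by $us\ge2N^{-r-\eta}$. \qed

\subsection*{Appendix: Hurst parameter}

Call $H'\in I$ \emph{admissible} if there is a finite positive measure $m'$ on $(0,1]$, whose restriction to $I$ is a multiple of $\delta_{H'}$, such that the numbers $a_j'=\int t_j^{2h-1}m'(dh)$ satisfy
\[
|a'_j-\hat a_j|<2L^2\sqrt{t_j}\,\hat a_j,\qquad0\le j\le2n .
\]
Let $\hat H$ be the infimum of the admissible values, and $\hat H=1$ if there are none. This is measurable, because the existence of an admissible value below a given number is an open condition on the data.

\emph{Upper bound.} Adding the point $\frac12$ to $K$ changes neither $\kappa$ nor $r$, so assume $\frac12\in K$. Let $0<\eta<r/4$. Take $U$ from Lemma \ref{approx}, shrunk to a compact neighborhood of $H_0$ inside the interior of $I$ and inside $[H_0-\eta,H_0+\eta]$. Consider a model in $\mathcal M_H(K)$ with $H\in U$, and work on $\Omega_N$.

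The true value $H$ is admissible, with $m'=m$. For any admissible $H'$, with measure $m'$, we have $|a_j'-a_j|\le4L^2\sqrt{t_j}\,a_j$.

Take $P$ from Lemma \ref{approx} and put $\phi(z)=e^{1-2z}-e^{1-2H}$. Then $P\phi\in\mathcal P$, and $\phi$ is bounded on $F$. Let $e_N=L^9N^{-r+3\eta}$. By (\ref{Q}), both $L^4Q(P)$ and $L^4Q(P\phi)$ are $O(e_N)$. Apply (\ref{hankel}) and (\ref{bil}) to the pairs $(P,P)$, $(P\phi,P)$ and $(P\phi,P\phi)$. For $k=0,1,2$ we get
\[
\int\phi^k|P|^2w\,dm'=\int\phi^k|P|^2w\,dm+O(e_N)=1_{k=0}\,w(H)\mu(\{H\})+O(e_N).
\]
Outside $I$ we have $1+|\phi|\le C\phi^2$. So the case $k=2$ shows that the complement of $I$ contributes $O(e_N)$ to each of the three integrals on the left. With $y=|P(H')|^2w(H')m'(\{H'\})$, the cases $k=0$ and $k=1$ become
\[
y\ge A^{-1}L^{-5}-Ce_N\ge cL^{-5},\qquad y\,|\phi(H')|\le Ce_N .
\]
Hence $|H'-H|\le CL^5e_N\le N^{-r+4\eta}$ for every admissible $H'$, and so also for $\hat H$. Since $\eta$ can be taken arbitrarily small, the upper bound follows.

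\emph{Lower bound.} Let $s=cN^{-r}/L^2$. By Lemma \ref{dual} we can use (\ref{pair}) with
\[
\xi_0=2\delta_{H_0},\qquad\xi_1=2\delta_{H_0+s},\qquad u=\tfrac12,\qquad\bar m=\delta_{1/2}+\delta_{\min K}.
\]
Any mass at $\frac12$ is counted in $\sigma^2$. As $A\ge3$, the two models belong to $\mathcal M_{H_0}(K)$ and $\mathcal M_{H_0+s}(K)$. Since $m_0(\{H_*\})\ge1$, (\ref{cond}) holds, and (B4) completes the proof of Theorem \ref{hurst}. \qed

\end{document}
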